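# Change Points from Approximately Low-Rank Page Matrices: ×a×b Rigidity without Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate singular spectrum analysis (mSSA) compresses a time series by truncating the singular values of its Page matrices. We ask what the success of this compression says about the series. Fix multiplicatively independent integers $a,b$, and let $c=1/250$. Consider a series of large length $T$, with any number of channels, and put $n=\lceil\log_2T\rceil$. Suppose it is within relative $\ell_2$ error $\varepsilon$ of a series whose Page ranks at all windows $a^i$ are at most $2^{n^c}$, and likewise for the windows $b^j$. We prove that it is then within relative error $10\varepsilon+2^{-n^c}$ of a piecewise trigonometric series with $2^{n^{1-c}}=T^{o(1)}$ terms in total. The change points and frequencies are shared by all channels. No bound on amplitudes, spectral gap or spacing of changes is assumed. The proof rests on a rigidity theorem of Furstenberg–Rudolph type that requires no invariance. It states that a measure dominated, up to a factor $2^{n^{1/100}}$, by a product of its high and low digits at every cut in both bases is essentially a mixture of $T^{o(1)}$ flat pieces on intervals.

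## 1 Introduction

The Page matrix of a time series has the consecutive, non-overlapping blocks of length $L$ as its columns. The mSSA method of Agarwal, Alomar and Shah [1] denoises a series by approximating this matrix with one of low rank. Alanqary, Alomar and Shah [2] build a change point detection (CPD) method on the same representation. They take low Page rank as their model of the dynamics, analyze a single change, and leave multiple changes open.

For the Hankel matrix, whose columns overlap, Kronecker's theorem links low rank to linear recurrences. Low Page rank is harder to interpret. The indicator of a Cantor set defined by binary digits has rank one at every window $2^i$. Yet approximating it by harmonics on intervals can take $\sqrt T$ terms.

One expects such examples to be tied to a single base, and two classical theories support this. Cobham's theorem [8] treats sequences generated by finite automata in two bases. The Rudolph–Johnson theorem [14, 22] treats measures invariant under multiplication by two integers. Both require one rule that holds exactly at every scale. A singular value decomposition supplies much less: its subspaces vary with the window, and it leaves a residual. Moreover, the residual is small only relative to the total energy, which may sit on a tiny fraction of the time axis.

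We show that rigidity survives under these weaker conditions.

**Summary of contributions.**

1. We prove that a measure which is product-like in two bases, up to a factor $2^{n^{1/100}}$, cannot have intermediate dimension (Theorem 4.1). No invariance is assumed.
2. We show that approximate Page rank at most $2^{n^c}$ in two bases forces approximately piecewise harmonic dynamics, with $T^{o(1)}$ change points (Theorem 4.2). The error grows by an absolute factor, plus a vanishing term.
3. We deduce that such a series has approximate Page rank $T^{o(1)}$ at every window. A suitable segmentation can be computed from noisy data in polynomial time (Theorem 4.3).
4. We show that one base does not suffice, and that the number of terms must grow with $T$ even at rank four (Section 5).

**Related work.** Appendix A discusses earlier results and the sources of our tools.

## 2 Problem Setup

We observe $\mathbf X(t)=\mathbf f(t)+\mathbf e(t)$ for $0\le t<T$. The latent series $\mathbf f$ takes values in $\mathbb C^N$, and the noise has independent $\mathcal N(0,\sigma^2)$ entries. Every series is extended by zero to $\mathbb Z$.

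We write $|\cdot|$ for the Euclidean norm on $\mathbb C^N$ and $\|\mathbf f\|^2=\sum_t|\mathbf f(t)|^2$. We put $e(x)=\exp(2\pi ix)$ and $\hat{\mathbf f}(\theta)=\sum_t\mathbf f(t)e(-t\theta)$. Logarithms are in base 2.

### 2.1 Time Series Model

**Definition 2.1** (Page rank). *For an integer $L\ge1$, let $U_L(\mathbf f)\subset\mathbb C^L$ be the span of the blocks $(f_m(jL+x))_{0\le x<L}$, over all $j\in\mathbb Z$ and all channels $m$. Its dimension is the Page rank at window $L$.*

This is the rank of the stacked Page matrix, with the last block padded by zeros.

**Definition 2.2** (Compression error). *A series on $[0,T)$ has rank at most $k$ in base $a$ if its Page rank is at most $k$ at every window $a^i\le T$. The distance from $\mathbf f$ to the set of such series is $\delta_a(\mathbf f,k)$.*

The spatio-temporal model of [2] has $\delta_a=0$ in every base, with $k=2RG$ in the notation of that paper.

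In general, $\delta_a(\mathbf f,2k)$ is at most the sum of the rank-$k$ truncation errors of the Page matrices at the windows $a^i$. To see this, apply the corresponding blockwise projections from the largest window to the smallest, as in [21], and restrict the result to $[0,T)$.

### 2.2 Changes in the Dynamics

**Definition 2.3** (Piecewise harmonic series). *An atom is a function $|I|^{-1/2}e(jt/|I|)\mathbf 1_I(t)$, where $I$ is an interval of integers and $0\le j<|I|$. A series has $K$ terms if it is a combination, with coefficients in $\mathbb C^N$, of at most $K$ atoms whose intervals belong to one partition of $[0,T)$.*

The atoms of such a series are orthonormal. The series has at most $2K$ change points, which are common to all channels. Its Page rank is at most $3K$ at every window, because the blocks of one atom span at most three dimensions.

## 3 Algorithm

The following standard dynamic program finds the series with $K$ terms that is nearest to the data.

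**Step I: Local spectra.** For every atom, compute its squared inner product with each channel of $\mathbf X$, and sum over the channels.

**Step II: Interval scores.** Let $E(I,m)$ be the largest sum of at most $m$ of these values over the atoms on $I$.

**Step III: Segmentation.** Starting from $V(0,m)=0$, compute
$$V(t,m)=\max_{t'<t,\ m'\le m}\big\{V(t',m')+E([t',t),m-m')\big\}.$$

**Step IV: Output.** Project $\mathbf X$ onto the atoms that attain $V(T,K)$. Call the result $\tilde{\mathbf f}$.

The running time is polynomial in $N$ and $T$.

## 4 Theoretical Analysis

**Product-like measures.** The analysis follows the energy of the series, both in time and in frequency.

**Definition 4.1.** *A measure $\mu$ on $\mathbb R$ is $\Lambda$-product at the window $L>0$ if there are probability weights $(w_j)_{j\in\mathbb Z}$ and a probability measure $\nu$ on $[0,L)$ such that*
$$\mu(jL+A)\le\Lambda\,w_j\,\nu(A)\qquad\text{for all }j\text{ and all Borel }A\subset[0,L).$$

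The weights and $\nu$ may depend on $L$ arbitrarily. The property passes to every measure dominated by $\mu$.

**Proposition 4.1.** *Let $\mathbf g$ be finitely supported, with $\|\mathbf g\|\le1$ and Page rank at most $k$ at $L$. Then the measure $|\mathbf g(t)|^2$ on $\mathbb Z$ is $k$-product at $L$. The measure $|\hat{\mathbf g}(\theta)|^2d\theta$ on $[0,1)$ is $14k$-product at $1/L$.*

**Operating assumptions.**

**Assumption 4.1** (Bases). *The integers $a,b\ge2$ are multiplicatively independent, and $n$ is sufficiently large in terms of $a,b$.*

**Assumption 4.2** (Parameters). *We have $n=\lceil\log T\rceil$, $c=1/250$, $1\le k\le2^{n^c}$ and $K=\lfloor2^{n^{1-c}}\rfloor$.*

All constants $C$, and all implied constants, depend only on $a$ and $b$.

**Main results.** Let $I_y(x)$ be the dyadic interval of length $2^y$ that contains $x$. We call it a cell of scale $y$. The proofs are in Appendix B.

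**Theorem 4.1** (Rigidity without invariance). *Let Assumption 4.1 hold, let $\Lambda=2^{n^{0.01}}$, and let $\lambda\in\{1,2^n\}$. Let $\mu$ be a measure on $[0,2^n)$ of mass at most 1. Suppose that $\mu$ is $\Lambda$-product at every window in $[2,2^{n-1}]$ of the form $\lambda a^i$ or $\lambda b^i$, with $i\in\mathbb Z$.*

*Then every $x$ outside a set of mass $1/\Lambda$ has a scale $y_*(x)\in\{0,\dots,n\}$ such that*
$$\big|\log\mu(I_y(x))-\min\{y-y_*(x),0\}\big|\le Cn^{0.99}\qquad\text{for all }0\le y\le n.$$

**Theorem 4.2** (Low Page rank forces piecewise harmonic dynamics). *Let Assumptions 4.1 and 4.2 hold. For every $N$ and every $\mathbf f:[0,T)\to\mathbb C^N$, there is a series $\boldsymbol\phi$ with $K$ terms such that*
$$\|\mathbf f-\boldsymbol\phi\|\le\mathcal E:=5\delta_a(\mathbf f,k)+5\delta_b(\mathbf f,k)+2^{-n^c}\|\mathbf f\|.$$
*In particular, $\mathbf f$ is within $\mathcal E$ of a series whose Page rank is at most $3K$ at every window.*

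**Theorem 4.3** (Segmentation from noisy data). *Let Assumptions 4.1 and 4.2 hold. The output of Section 3 has at most $2K$ change points. With probability at least $1-1/T$,*
$$\|\tilde{\mathbf f}-\mathbf f\|\le\mathcal E+C\sigma\sqrt{K(N+\log T)}.$$

Theorem 4.1 also applies to fixed measures on the unit interval.

**Corollary 4.1.** *Let $a,b$ be multiplicatively independent. Let $\mu_a,\mu_b$ be probability measures on $[0,1)$ under which the digits in base $a$, respectively base $b$, are independent but not necessarily identically distributed. Suppose the dyadic local dimension of $\mu_a$ exists and lies in $(0,1)$ at $\mu_a$-almost every point. Then $\mu_a$ and $\mu_b$ are mutually singular.*

*Interpretation.* Theorem 4.1 says that a typical point sees dimension one below a single scale and dimension zero above it. Applied to a compressible series, it confines the energy to few time intervals and few frequency bands, and makes the energy roughly flat on each.

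A further use of the two bases excludes energy that is flat over both a long interval and a wide band. What remains is narrow-band on each interval. Thus a piecewise harmonic model with multiple changes follows, approximately, from a condition on singular values.

## 5 Explicit Examples

Call a set $A\subset[0,T)$ *thin* if every interval of $\ell$ integers contains at most $C\sqrt\ell$ of its points. Every atom then has inner product at most $C$ with $\mathbf 1_A$ in absolute value. Capturing half the energy of $\mathbf 1_A$ therefore requires at least $|A|/(2C^2)$ terms.

**One base does not suffice.** Let $T=a^{2m}$, and let $A$ consist of the integers whose base-$a$ digits vanish in the odd positions. This set is thin, and $\mathbf 1_A$ has rank one in base $a$. It requires $\Omega(\sqrt T)$ terms.

**The number of terms must grow.** Let $d=\lceil\log(2ab)\rceil$ and $n_i=(ab)^{d^i}$. Let $A$ be the set of subset sums of $n_1,\dots,n_m$, where $m$ is maximal with $2n_m\le T$.

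Consider the window $a^u$ or $b^u$. The summands with $d^i\ge u$ are multiples of the window. Those with $d^i\le u/d$ add up to less than the window. At most one summand remains, so the Page rank of $\mathbf 1_A$ is at most 4.

Two points of $A$ whose largest differing summand is $n_i$ are at least $n_i/2$ apart, and $2^i\le\sqrt{n_i}$. Hence $A$ is thin, and it requires $(\log T)^{\Omega(1)}$ terms.

## 6 Limitations

At bounded rank, a gap remains between the lower bound $(\log T)^{\Omega(1)}$ and our upper bound $2^{n^{1-c}}$. The proof does not reach ranks that are a power of $T$. The exponents are not optimized, and the results are asymptotic.

The algorithm is offline. It finds a segmentation that approximates the signal, but it does not locate each individual change. Because of the additive term in $\mathcal E$, Theorem 4.3 does not give a polynomial denoising rate.

## A Related Work

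**Singular spectrum analysis and tensor trains.** Subspace methods for CPD go back to Moskvina and Zhigljavsky [20]. The mSSA papers [1, 2] use the fact that harmonics, polynomials and smooth functions have exactly or approximately low Page rank. The Page ranks at the windows $a^i$ are also the ranks of the quantized tensor train [15, 21], for which similar sufficient conditions are known. Theorem 4.2 is a converse to such results, for series that compress in two bases.

**Cobham-type theorems.** Bell [4] extended Cobham's theorem to regular sequences, which have bounded Page ranks and the same digit matrices at every scale. Byszewski and Konieczny [7] and Konieczny [16] allow errors of density zero for finite-valued sequences. Mol et al. [18] give quantitative versions for automata. These results assume a fixed finite generating rule.

Our hypotheses allow the rule to change with the scale, the rank to grow, and the error to be a fixed fraction of the energy. The conclusion is necessarily weaker than periodicity, as Section 5 shows. Comparing blocks of comparable lengths $a^i$ and $b^j$ is standard in this area; see [17].

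**Measure rigidity.** Furstenberg [10] began the study of ×a×b rigidity. Rudolph [22] and Johnson [14] proved that a jointly invariant and ergodic measure of positive entropy is Lebesgue measure. Host [13] needs invariance under only one map, and [5] gives effective versions. Theorem 4.1 replaces invariance by a quantitative bound on the dependence between high and low digits. Neither hypothesis implies the other.

**Additive combinatorics.** The principle that regular sets of intermediate dimension cannot be approximate groups appears in [9, 11]. Our sets are regular only up to a growing factor, so we use a dilated sum together with Bukh's inequality [6]. Lemma B.5 combines the local entropy averages of Hochman and Shmerkin [12] with Kaufman's proof of Marstrand's projection theorem.

## B Proofs of Results in Section 4

### B.1 Definitions and Helper Lemmas

Put $\kappa=\max(a,b)$.

**Sampling inequalities.**

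**Lemma B.1.** *(i) Let $h$ be a vector-valued trigonometric polynomial whose frequencies lie in an interval of length $d$. If the circle is cut into $L$ equal arcs $J$, then*
$$\sum_J\sup_J|h|^2\le(L+4\pi d)\int|h|^2.$$
*(ii) ([19]) If the real numbers $s_j$ are $d$-separated, then for every interval $J$,*
$$\int_J\Big|\sum_jc_je(s_j\theta)\Big|^2d\theta\le(|J|+1/d)\sum_j|c_j|^2.$$

Part (i) is Gallagher's inequality. It follows from $\sup_J|h|^2\le L\int_J|h|^2+2\int_J|h||h'|$, Cauchy–Schwarz and Parseval's identity.

**Diophantine approximation.**

**Lemma B.2** (Linear forms in logarithms [3]). *Let $0\le i,j\le2n$ and $r,s\ge1$ be integers with $sa^i\ne rb^j$. Then $|sa^i/(rb^j)-1|\ge(2rs)^{-C\log n}$.*

**Lemma B.3.** *There is $\vartheta=\vartheta(a,b)>0$ with the following property. Let $1\le L\le2^n$. Let $p,q\in[L,\kappa L]$ be a power of $a$ and a power of $b$, in either order.*

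1. *If $2\le Y\le L^\vartheta/\kappa$, then $p/q$ has a continued fraction convergent with denominator in $[Y,Y^{C\log n}]$.*
2. *If $Q\ge2$ is a convergent denominator, then the points $jp/q$, for any $Q$ consecutive integers $j$, are $1/(2Q)$-separated modulo 1.*

*Proof.* For a prime $r$, put $\alpha_r=v_r(a)\log r/\log a$, and define $\beta_r$ in the same way from $b$. These are distinct probability vectors, so $\sum_r\min(\alpha_r,\beta_r)=1-\vartheta$ with $\vartheta>0$. Thus $\gcd(p,q)\le(\kappa L)^{1-\vartheta}$, and the reduced denominator of $p/q$ is at least $L^\vartheta/\kappa$.

Let $r'/Q'$ be the convergent that precedes the one with denominator $Q$. Then
$$\frac1{2Q}\le|Q'p/q-r'|\le\frac1Q.$$
Part 2 follows from the lower bound and the best approximation property of convergents.

For part 1, take the first denominator $Q\ge Y$, so that $Q'<Y$. Compare the upper bound with Lemma B.2. If $r'=0$, use $p/q\ge1/\kappa$ instead. ∎

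**Sumsets.** We write $A+\xi A=\{x+\xi x':x,x'\in A\}$.

**Lemma B.4.** *Let $M\ge2$.*

*(i) (Balog–Szemerédi–Gowers and Ruzsa; see [23, Chapter 2].) Let $A,Z\subset\mathbb Z$ have at most $Mm$ elements each. Suppose at least $m^2/M$ pairs in $A\times Z$ have their sum in a set of size at most $Mm$. Then some $A_1\subset A$ has $|A_1|\ge M^{-C}m$ and $|A_1-A_1|\le M^Cm$.*

*(ii) (Bukh [6].) If $|A-A|\le M|A|$, then $|A+\xi A|\le M^{C\log\xi}|A|$ for every integer $\xi\ge2$.*

**Lemma B.5** (Growth under one dilation). *Let $2\le\ell\le u$ be integers, let $0<\tau\le1$, and let $M\ge1$. Let $A\subset\mathbb Z\cap[0,2^u)$ be nonempty. Suppose that*
$$|A\cap I'|\le M(|I'|/|I|)^\tau|A\cap I|$$
*for all dyadic $I'\subset I\subset[0,2^u)$ with $|I'|\ge1$ and $|I|/|I'|\le2^\ell$. Then some integer $\xi\in[2^\ell,2^{\ell+1})$ satisfies*
$$\log|A+\xi A|\ge(\lfloor u/\ell\rfloor-1)\big(\ell\min(2\tau,1)-2\log M-\log\ell-C\big).$$

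*Proof.* Put $P=2^\ell$. Let $X,X'$ be independent and uniform on $A$, and put $Y=X+\xi X'$. Writing $H$ for Shannon entropy,
$$\log|A+\xi A|\ge\sum_{i=1}^{\lfloor u/\ell\rfloor-1}H\big(\lfloor Y/P^i\rfloor\,\big|\,\lfloor Y/P^{i+1}\rfloor\big).$$

Fix $i$, and condition on $\lfloor X/P^{i+1}\rfloor$ and $\lfloor X'/P^i\rfloor$. This confines $\lfloor Y/P^{i+1}\rfloor$ to at most four values. The $i$-th term is therefore at least the average conditional entropy of $\lfloor Y/P^i\rfloor$, minus 2.

We bound each conditional entropy below by minus the logarithm of its collision probability. Take two independent conditional copies of $(X,X')$, and let $(\Delta,\Delta')$ be their difference. A collision requires $|\Delta+\xi\Delta'|<P^i$.

Let $r\in\{1/P,2/P,4/P,\dots,1\}$ be least with $|\Delta'|\le rP^i$. A collision then forces $|\Delta|\le3rP^{i+1}$. By the hypothesis on $A$, these two bounds hold together with probability $O(M^2r^{2\tau})$.

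Given $(\Delta,\Delta')$, the proportion of $\xi\in[P,2P)$ that allow a collision is $O(1/(rP))$. Averaged over $\xi$, the collision probability is thus at most
$$CM^2\sum_r\frac{r^{2\tau}}{rP}\le CM^2\ell\,P^{-\min(2\tau,1)}.$$
Apply Jensen's inequality and sum over $i$. The claimed bound holds on average over $\xi$, hence for some $\xi$. ∎

### B.2 Proof of Proposition 4.1

Let $(u_r)$ be an orthonormal basis of $U_L(\mathbf g)$. Write $\mathbf g(jL+x)=\sum_r\mathbf c_{jr}u_r(x)$, so that $\sum_{j,r}|\mathbf c_{jr}|^2\le1$. By Cauchy–Schwarz,
$$|\mathbf g(jL+x)|^2\le\Big(\sum_r|\mathbf c_{jr}|^2\Big)\Big(\sum_r|u_r(x)|^2\Big).$$
The second factor sums to at most $k$ over $x$. This proves the first claim.

In the same way,
$$|\hat{\mathbf g}(\theta)|^2\le\Big(\sum_r|\hat u_r(\theta)|^2\Big)V(L\theta),\qquad V(\theta)=\sum_r\Big|\sum_j\mathbf c_{jr}e(-j\theta)\Big|^2.$$
Here $V$ has period 1 and integral at most 1. On each arc $[j/L,(j+1)/L)$, replace the first factor by its supremum. By Lemma B.1(i), these suprema sum to at most $14kL$. The second claim follows, with $\nu$ proportional to $V(L\theta)d\theta$. ∎

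### B.3 Proof of Theorem 4.1

We may assume that $\mu$ has mass at least $1/\Lambda$. Set
$$\gamma=n^{0.01},\qquad\eta=n^{-0.01},\qquad\mathcal Y=\mathbb Z\cap[n^{0.9},\,n-n^{0.9}].$$
We write $A\lesssim B$ for $A\le\Lambda^CB$, and $A\approx B$ if this holds in both directions. A set is *negligible* if its mass is $o(1/\Lambda)$. The *profile* of $x$ is the nondecreasing function $h(y)=\log\mu(I_y(x))$.

For each $y\in\mathcal Y$, fix windows $p=\lambda a^i$ and $q=\lambda b^j$ in $[2^y,\kappa2^y]$. For either value of $\lambda$, the number $p/q$ is a ratio of comparable integer powers of $a$ and $b$, each of size at least $2^{n^{0.9}}/\kappa$. So Lemma B.3 applies to it.

Call $(y,Q)$ *admissible* if $Q\in[2,2^{n^{0.8}}]$ is a convergent denominator of $p/q$. In that case put
$$u=\lfloor\log Q\rfloor,\qquad\rho=2^{y-u}.$$
There are $O(n^2)$ admissible pairs. By Lemma B.3, for each $y\in\mathcal Y$ and each integer $1\le v\le n^{0.7}$, some admissible $(y,Q)$ satisfies
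$$v\le u\le Cv\log n.\tag{1}$$

For an admissible pair, cut each block $[jp,(j+1)p)$ into $Q$ equal parts. The *$p$-label* of $x$ is the index, within its block, of the part that contains $x$. Define the $q$-label in the same way. All parts have length comparable to $\rho$.

**Step I. Typical points.** Suppose the sets of a partition are given nonnegative weights with sum $O(1)$. The sets whose mass is less than $\Lambda^{-2}$ times their weight then have total mass $O(\Lambda^{-2})$.

We use this observation $O(n^2)$ times. Outside a negligible set, every point $x$ has the following properties.

* $h(0)\ge-n-2\gamma$, and $h(s')-h(s)\le s'-s+2\gamma$ whenever $s\le s'$.
* For every admissible pair, the $p$-part and the $q$-part containing $x$ have mass $\gtrsim\mu(I_{y-u}(x))$.
* For every $y\in\mathcal Y$, the weights in Definition 4.1 of the $p$-block and the $q$-block containing $x$ are $\lesssim\mu(I_y(x))$.

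For the first property, use uniform weights on the unit cells, and then spread the mass of each cell evenly over its subcells. For the second, weight each part by the mass of the cells of scale $y-u$ that it meets. For the third, weight each cell of scale $y$ by the sum of $w_j$ over the blocks that it meets.

From now on we consider only these points.

**Step II. Second differences of the profile.** Fix an admissible pair. Sort the points into $O(n^3)$ classes $E$, on each of which
$$\mu(I_{y-u}(x))\in[\alpha_-,2\alpha_-),\qquad\mu(I_y(x))\in[\alpha,2\alpha),\qquad\mu(I_{y+u}(x))\in[\alpha_+,2\alpha_+).$$

Let $B$ and $B'$ be the sets of $p$-labels and $q$-labels that occur in $E$. By Definition 4.1 and Step I, each label in $B$ corresponds to a subinterval of $[0,p)$ of $\nu$-measure $\gtrsim\alpha_-/\alpha$. The same holds for $q$. Hence
$$|B|,\ |B'|\lesssim\alpha/\alpha_-.\tag{2}$$

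Suppose $x,x'$ lie in one cell of scale $y+u$ and share both labels. Then
$$x'-x=jp+O(\rho)=j'q+O(\rho)$$
for integers $j,j'$ with $|j|\le Q+1$. So $jp/q$ is within $O(1/Q)$ of an integer. By Lemma B.3, only $O(1)$ values of $j$ have this property.

Thus, within a cell of scale $y+u$, the two labels confine a point to $O(1)$ cells of scale $y-u$. The class $E$ meets at most $1/\alpha_+$ cells of scale $y+u$. Therefore
$$\mu(E)\le C\,\frac{|B||B'|\,\alpha_-}{\alpha_+}\lesssim\frac{\alpha^2}{\alpha_-\alpha_+}.$$

The classes of mass less than $\Lambda^{-2}$, over all admissible pairs, form a negligible set. We discard them. Every remaining point satisfies
$$h(y-u)-2h(y)+h(y+u)\le C_0\gamma\qquad\text{for every admissible pair.}\tag{3}$$

**Step III. The profile is nearly concave.** We claim that on every interval $[s,s+d]\subset\mathcal Y$, the profile lies at most $C_1\gamma d^{2/3}$ below its chord.

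Suppose instead that its greatest depth below the chord is $G>C_1\gamma d^{2/3}$. Let $y$ minimize
$$\Psi(y)=h(y)-\operatorname{chord}(y)+2G\,\frac{(y-s)(s+d-y)}{d^2}$$
over the interval. The last term is at most $G/2$, so $\Psi(y)\le-G/2$.

By Step I, the profile differs from its chord by at most $z+2\gamma$ at distance $z$ from an endpoint. Hence $y$ is at distance at least $G/4$ from both endpoints.

Choose $u$ from (1) with $v=\lceil d^{2/3}\rceil$. If $C_1$ is large, then $u\le G/4$, because $\gamma\ge\log n$. The second difference of $\Psi$ at $y$ with step $u$ is nonnegative. That of $h$ is therefore at least
$$4Gu^2/d^2\ge4C_1\gamma.$$
For large $C_1$ this contradicts (3), and the claim follows.

Write $\operatorname{sl}(s,s')=(h(s')-h(s))/(s'-s)$. For $s<s'<s''$ in $\mathcal Y$, we obtain
$$\begin{aligned}\operatorname{sl}(s,s')&\ge\operatorname{sl}(s,s'')-C\gamma(s'-s)^{-1/3},\\ \operatorname{sl}(s',s'')&\le\operatorname{sl}(s,s'')+C\gamma(s''-s')^{-1/3}.\end{aligned}\tag{4}$$
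For the first line, enlarge $[s,s']$ to $[s,s'']$ by repeatedly doubling its length, with a shorter final step. Apply the claim at each step. The errors form a geometric series. The second line is symmetric.

**Step IV. A slow transition produces a linear stretch.** For a remaining point, let $y_1$ maximize $h(y)-(1-\eta)y$ over $\mathcal Y$, and let $y_2$ maximize $h(y)-\eta y$. Put $W=n^{0.99}$. Call the point *intermediate* if $y_2-y_1>W$.

Consider an intermediate point. Put $y_0=\lfloor(y_1+y_2)/2\rfloor$, and let $y$ minimize $h(y)+8(y-y_0)^2/W$ over $\mathcal Y$. Comparing with the value at $y_0$ and using Step I gives $|y-y_0|\le W/4$. With $\tau=16(y_0-y)/W$, minimality says that
$$h(y+z)\ge h(y)+\tau z-8z^2/W\qquad\text{whenever }y+z\in\mathcal Y.\tag{5}$$

Take $z_0=\lfloor n^{0.6}\rfloor$. Both $z_0/W$ and $\gamma z_0^{-1/3}$ are $o(\eta)$. By (5), (4) and the definitions of $y_1,y_2$,
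$$\tau+o(\eta)\ge\operatorname{sl}(y-z_0,y)\ge\operatorname{sl}(y-z_0,y_2)-o(\eta)\ge\eta-o(\eta),$$
$$\tau-o(\eta)\le\operatorname{sl}(y,y+z_0)\le\operatorname{sl}(y_1,y+z_0)+o(\eta)\le1-\eta+o(\eta).$$
Hence $\eta/2\le\tau\le1-\eta/2$.

Now choose an admissible $(y,Q)$ with $n^{0.4}\le u\le Cn^{0.4}\log n$. Since $8u^2/W\le1$, inequality (5) gives
$$h(y)-h(y-u)\le\tau u+1,\qquad h(y+u)-h(y)\ge\tau u-1.$$
Together with (3), this yields
$$h(y)-h(y-u)=\tau u+O(\gamma),\qquad h(y+u)-h(y)=\tau u+O(\gamma).\tag{6}$$

For $y-u\le s\le y$, monotonicity and (5) give
$$\operatorname{sl}(s,y+z_0)\ge\frac{\tau z_0-8z_0^2/W}{z_0+u}\ge\tau':=\tau-\eta/20.$$
By (4), it follows that
$$h(s')-h(s)\ge\tau'(s'-s)-C\gamma(s'-s)^{2/3}\qquad\text{for }y-u\le s\le s'\le y.\tag{7}$$

**Step V. Intermediate points are negligible.** Sort the intermediate points by the values of $y,Q,\tau,\alpha_-,\alpha,\alpha_+$. There are $O(n^6)$ classes. It suffices to show that each has mass less than $\Lambda^{-2}$.

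Suppose a class $E$ has mass at least $\Lambda^{-2}$. It meets at most $1/\alpha_+$ cells of scale $y+u$. Restrict $E$ to one such cell, in which its mass is $\gtrsim\alpha_+$. Put $m=2^{\tau u}$. By (6) and (2),
$$\alpha_+/\alpha\approx\alpha/\alpha_-\approx m,\qquad|B|,|B'|\lesssim m.$$

*An approximate group.* Let $\Gamma$ be the set of pairs ($p$-block, $p$-label) that occur in $E$. Each pair accounts for mass $O(\alpha_-)$ of $E$, so $|\Gamma|\gtrsim m^2$. The set $E$ meets $O(\alpha_+/\alpha)\lesssim m$ blocks.

Call a label *popular* if it occurs in at least $|\Gamma|/(2|B|)\gtrsim m$ blocks. Popular labels account for at least half of $\Gamma$. Hence some block $j_0$ contains $\gtrsim m$ popular labels. This block meets $O(1)$ cells of scale $y$.

We may therefore choose a set $A_0$ of integers $\lfloor x/\rho\rfloor$, with $|A_0|\gtrsim m$, whose points $x\in E$ all lie in block $j_0$, lie in a single cell of scale $y$, and have popular labels. Moreover, $|A_0|\le2\alpha/\alpha_-\lesssim m$.

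For each block $j$ that meets $E$, put
$$z_j=\big\lfloor\big((j-j_0)p\bmod q\big)/\rho\big\rfloor.$$
These indices $j$ lie among $Q+2$ consecutive integers. By Lemma B.3, the map $j\mapsto z_j$ is $O(1)$-to-one.

Take one of the chosen points $x$. For $\gtrsim m$ values of $j$, the point $x+(j-j_0)p$ is within $O(\rho)$ of $E$. For each such $j$, the number $x+\rho z_j$ lies in a fixed interval of length $O(q)$, and is within $O(\rho)$ of a point whose $q$-label is in $B'$. Consequently $\lfloor x/\rho\rfloor+z_j$ belongs to a fixed set of size $O(|B'|)\lesssim m$.

Thus $\gtrsim m^2$ pairs in $A_0\times\{z_j\}$ have their sum in a set of size $\lesssim m$. Lemma B.4(i) gives $A_1\subset A_0$ with
$$|A_1|\approx|A_1-A_1|\approx m.$$

*Regularity.* Identify each element of $A_1$ with its cell of scale $y-u$. Let $\delta=\Lambda^{-C_2}$. Whenever a cell $I$ of scale between $y-u$ and $y$ contains fewer than $\delta\mu(I)/\alpha_-$ of the surviving elements, delete them.

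Each cell causes deletions at most once, and all these cells lie in a single cell of mass less than $2\alpha$. So at most $2(u+1)\delta\alpha/\alpha_-$ elements are deleted. For large $C_2$, the surviving set $A$ has $|A|\ge|A_1|/2$. Every cell $I$ in this range of scales that meets $A$ satisfies
$$\delta\mu(I)/\alpha_-\le|A\cap I|\le\mu(I)/\alpha_-.$$

Such a cell contains a point of $E$, so (7) applies to it. Put $\ell=\lceil n^{0.1}\rceil$. After a translation, $A$ satisfies the hypothesis of Lemma B.5 with exponent $\tau'$ and $\log M=O(\gamma\ell^{2/3})$.

*The contradiction.* Lemma B.5 gives an integer $\xi<2^{\ell+1}$ with
$$\log|A+\xi A|\ge u\min(2\tau',1)-O(u\gamma\ell^{-1/3}+\ell).$$
We have $\min(2\tau',1)\ge\tau+0.4\eta$, and the error term is $o(\eta u)$. On the other hand, $|A-A|\lesssim|A|$, so Lemma B.4(ii) gives
$$\log|A+\xi A|\le\tau u+O(\gamma\ell).$$
These bounds are incompatible, because $\gamma\ell=O(n^{0.11})$ and $\eta u\ge n^{0.39}$.

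**Step VI. The shape of the profile.** Outside a negligible set we now have $y_2\le y_1+W$. Let $y_-$ and $y_+$ be the endpoints of $\mathcal Y$. Recall that $-\gamma\le h(n)\le0$. By Step I and the definition of $y_2$,
$$h(y_1)\ge h(y_2)-W-2\gamma\ge h(y_+)-\eta n-W-2\gamma\ge-Cn^{0.99}.$$
By the definition of $y_1$,
$$h(0)\le h(y_-)\le h(y_1)-(1-\eta)(y_1-y_-)\le-y_1+Cn^{0.99}.$$

For $y\ge y_1$, monotonicity gives $-Cn^{0.99}\le h(y)\le0$. For $y\le y_1$, Step I gives
$$h(y_1)-(y_1-y)-2\gamma\le h(y)\le h(0)+y+2\gamma.$$
The theorem follows with $y_*=y_1$. ∎

### B.4 Proof of Theorem 4.2

Let $\mathbf g$ and $\mathbf g'$ be nearest series to $\mathbf f$ of rank at most $k$ in the bases $a$ and $b$. Keep $\Lambda=2^{n^{0.01}}$. We construct $\boldsymbol\phi$ with $K$ terms such that
$$\|\mathbf g-\boldsymbol\phi\|\le4\|\mathbf g-\mathbf g'\|+C\Lambda^{-1/2}\|\mathbf g\|.\tag{8}$$
This suffices, since $\|\mathbf g-\mathbf g'\|\le\delta_a+\delta_b$ and $\|\mathbf g\|\le2\|\mathbf f\|$.

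Normalize $\|\mathbf g\|=1$. We may assume $\varepsilon:=\|\mathbf g-\mathbf g'\|\le1$, as otherwise $\boldsymbol\phi=0$ works. Put
$$D=2^{n^{0.992}},\qquad R=2^{n^{0.995}}.$$
For large $n$, the number $D$ exceeds every fixed power of $k$, $n$, $\Lambda$ and $2^{n^{0.99}}$. Likewise $R$ exceeds every fixed power of $D^{\log n}$.

Call a cell *heavy* if its mass is at least $1/D$. A measure of mass at most 1 has at most $(n+1)D$ heavy cells over the scales $0,\dots,n$.

**Step I. Localization in time.** Consider the measure
$$\mu(t)=|\mathbf g(t)|^2\,\mathbf 1\{|\mathbf g(t)|\le2|\mathbf g'(t)|\}.$$
It omits at most $4\varepsilon^2$ of the energy of $\mathbf g$. It is dominated by both $|\mathbf g|^2$ and $4|\mathbf g'|^2$. By Proposition 4.1, Theorem 4.1 applies to it with $\lambda=1$.

Cut $[0,T)$ at the endpoints of all heavy cells. This gives $O(nD)$ intervals $I$. A point covered by Theorem 4.1 lies in a heavy cell of length $2^{y_*}$, so its interval has $|I|\le2^{y_*}$. Hence
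$$|\mathbf g(t)|^2\le D/|I|\qquad(t\in I),\tag{9}$$
except on a set of times whose total energy is at most $4\varepsilon^2+1/\Lambda$.

If $|I|\le R$, we keep all $|I|$ atoms on $I$ and incur no error. In Steps II–IV, fix an interval of length $M=|I|>R$, and put
$$F=\mathbf g\mathbf 1_I,\qquad G=\mathbf g'\mathbf 1_I,\qquad\varepsilon_I=\|F-G\|,\qquad s_I^2=\|F\|^2+\|G\|^2.$$
We may assume $s_I>0$. The series $F$ and $G$ have rank at most $3k$ in their respective bases. Also $\sum_I\varepsilon_I^2\le\varepsilon^2$ and $\sum_Is_I^2\le5$.

**Step II. Localization in frequency.** Consider the measure
$$\mu_I=s_I^{-2}|\hat F|^2\,\mathbf 1\{|\hat F|\le2|\hat G|\}\,d\theta\qquad\text{on }[0,1).$$
After dilation by $2^n$, Proposition 4.1 shows that Theorem 4.1 applies to it with $\lambda=2^n$.

We also discard each cell $J$ of width $2^{-n}$ for which
$$s_I^2\,\mu_I(J)<\Lambda^{-1}2^{-n}\sup_J|\hat F|^2.$$
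By Lemma B.1(i), these cells have total mass $O(1/\Lambda)$. Every remaining frequency $\theta$ lies in a heavy cell $J(\theta)$ with
$$|\hat F(\theta)|^2\le Ds_I^2/|J(\theta)|.\tag{10}$$

Call $\theta$ *narrow* if $|J(\theta)|\le R/M$, and *broad* otherwise. Splitting $\hat F$ into its narrow, broad and discarded frequencies gives
$$F=F_{\rm nar}+F_{\rm br}+F_{\rm err},\qquad\|F_{\rm err}\|\le2\varepsilon_I+Cs_I\Lambda^{-1/2}.$$

**Step III. A filter that passes the broad frequencies.** Put $L=M/\sqrt R$, so that $L\ge\sqrt R$. Choose a power $p$ of $a$ and a power $q$ of $b$ in $[L,\kappa L]$.

Let $V$ be the space of scalar sequences supported on $[0,(3\kappa+1)q)$ whose $q$-blocks lie in $U_q(G)$. Its dimension is $O(k)$. Fix an orthonormal basis $(v_r)$, and put $\Phi=\sum_r|\hat v_r|^2$. Define
$$\mathcal G=\bigcup_J\big\{\theta\in3J:\Phi(\theta)\le D^6/|J|\big\}.$$
The union is over the heavy cells with $|J|>R/M$, and $3J$ is the concentric arc of three times the length.

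Put $\Delta=D/p$. Let $\Omega$ be the set of $\theta$ with $[\theta-\Delta,\theta+\Delta]\subset\mathcal G$. Let $S$ be the filter whose symbol $\chi$ is the convolution of $\mathbf 1_\Omega$ with the Fejér kernel of order $p$. The impulse response of $S$ is supported in $(-p,p)$, and $0\le\chi\le1$.

The Fejér kernel has mass at most $1/D$ outside $[-\Delta,\Delta]$. Therefore:

* $\chi\le1/D$ outside $\mathcal G$;
* $\chi(\theta)\ge1-1/D$ whenever $[\theta-2\Delta,\theta+2\Delta]\subset\mathcal G$.

Consider a broad frequency with $|J(\theta)|=w$ for which the last inclusion fails. Since $2\Delta\le w$, it lies within $2\Delta$ of the set $\{\Phi>D^6/w\}$. By Lemma B.1(i), that set meets $O(kpw/D^6)$ of the $p$ equal arcs of the circle. Its $2\Delta$-neighborhood thus has measure $O(kw/D^5)$.

By (10), these frequencies carry energy $O(ks_I^2/D^4)$. Summing over the $O(n)$ possible widths gives
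$$\|(1-S)F_{\rm br}\|\le2s_I/D.\tag{11}$$

**Step IV. The filtered series is small on most blocks.** The restriction of $SF$ to the block $[jp,(j+1)p)$ depends only on three $p$-blocks of $F$. Translated to $[0,p)$, each of its channels therefore lies in a fixed space $U$ of dimension at most $9k$.

Put $d_j=(j-1)p\bmod q$. Each channel of $SG$ on the same block has the form
$$(SG)(jp+x)=(Sv)(x+p+d_j),\qquad0\le x<p.$$
Here $v\in V$ is a translate of $3\kappa+1$ consecutive $q$-blocks of that channel of $G$, starting at $(j-1)p-d_j$. Summed over all $j$ and all channels, $\sum\|v\|^2\le Cs_I^2$.

Let $S_0$ be the filter with symbol $\chi\mathbf 1_{\mathcal G}$, so that $\|S-S_0\|\le1/D$. Define $A_j:V\to U$ by letting $A_jv$ be the orthogonal projection of $(S_0v)(\cdot+p+d_j)$ onto $U$. Call block $j$ *resonant* if $\|A_j\|>1/D$.

By Lemma B.3, the ratio $p/q$ has a convergent denominator $Q\in[D^{14},D^{C\log n}]$. In any run of $Q$ consecutive blocks, the shifts $d_j$ are separated by at least $q/(2Q)\ge M/R$.

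On $\mathcal G$ we have $|\hat v_r|^2\le\sum_J(D^6/|J|)\mathbf 1_{3J}$, and each $J$ in this sum has $|J|>R/M$. For any coefficients indexed by one run, Lemma B.1(ii) therefore gives
$$\Big\|\sum_jc_j(S_0v_r)(\cdot+p+d_j)\Big\|^2\le4(n+1)D^7\sum_j|c_j|^2.$$
Dualize this inequality, and sum over orthonormal bases of $U$ and $V$. Over one run,
$$\sum_j\|A_j\|_F^2\le Ck^2nD^7.$$

So each run contains at most $D^{10}$ resonant blocks. The interval $I$ meets more than $Q$ blocks, since $M/p\ge\sqrt R/\kappa$. It follows that
$$\text{the resonant blocks contain at most }CM/D^4\text{ points of }I.\tag{12}$$

Now take a nonresonant block, and let $\psi\in U$ be one channel of $SF$ on it. Write $SF=S(F-G)+SG$, and take the inner product with $\psi$. The contribution of $SG$ is at most $2\|\psi\|\|v\|/D$. Hence, in that channel,
$$\|\psi\|\le\|S(F-G)\|_{\ell_2(\text{block})}+2\|v\|/D.$$

Let $\mathcal N$ be the union of the nonresonant blocks. Summing in $\ell_2$ over blocks and channels gives
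$$\|SF\|_{\ell_2(\mathcal N)}\le\varepsilon_I+Cs_I/D.\tag{13}$$

**Step V. The approximating series.** Put $F_*=(1-S)F_{\rm nar}$. Then
$$F-F_*=SF+(1-S)F_{\rm br}+(1-S)F_{\rm err}.$$
By (11), (13) and Step II,
$$\|F-F_*\|_{\ell_2(\mathcal N)}\le3\varepsilon_I+Cs_I\Lambda^{-1/2}.\tag{14}$$

The spectrum of $F_*$ lies in at most $(n+1)D$ arcs of width at most $R/M$. By Cauchy–Schwarz,
$$\int|\hat F_*|\le s_I\sqrt{(n+1)DR/M}.$$

Partition $I$ into its intersections with the $p$-blocks. On the resonant pieces, put $\boldsymbol\phi=0$. On every other piece, expand $F_*$ in the atoms of that piece, and keep the frequencies within $\Delta'=R^2/M$ of the arcs above.

We bound the truncation error. On a piece of length $\ell$, the squared coefficient of $e(\theta t)$ at the frequency $j/\ell$ is at most $1/(4\ell\operatorname{dist}(\theta,j/\ell)^2)$. If $\ell\Delta'\ge1$, the frequencies at distance more than $\Delta'$ from $\theta$ thus carry energy at most $1/\Delta'$. If $\ell\Delta'<1$, the same bound is trivial.

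By Minkowski's inequality, the squared truncation error on each piece is at most $(n+1)Ds_I^2/R$. There are at most $\sqrt R+2$ pieces. So (14) still holds on $\mathcal N\cap I$ with $\boldsymbol\phi$ in place of $F_*$. Over all intervals $I$, the error on the nonresonant pieces is at most $3\varepsilon+C\Lambda^{-1/2}$.

By (9) and (12), the energy of $\mathbf g$ on all resonant pieces is at most
$$4\varepsilon^2+\Lambda^{-1}+O(nD)\cdot O(D^{-3}).$$
The two errors have disjoint supports, and $\sqrt{3^2+2^2}<4$. This proves (8).

Finally, each piece keeps $O(nD\,p\Delta')=O(nDR^{3/2})$ atoms, and there are $O(nD\sqrt R)$ pieces in all. Including the short intervals, the total number of atoms is $O(n^2D^2R^2)\le R^3\le K$. ∎

### B.5 Proof of Theorem 4.3

Let $\boldsymbol\phi$ be given by Theorem 4.2. Let $\Pi$ be the projection, in every channel, onto the span of the atoms of $\boldsymbol\phi$ and $\tilde{\mathbf f}$. Since $\|\mathbf X-\tilde{\mathbf f}\|\le\|\mathbf X-\boldsymbol\phi\|$,
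$$\|\tilde{\mathbf f}-\mathbf f\|^2\le\|\boldsymbol\phi-\mathbf f\|^2+2\|\Pi\mathbf e\|\big(\|\tilde{\mathbf f}-\mathbf f\|+\|\boldsymbol\phi-\mathbf f\|\big).$$
Hence $\|\tilde{\mathbf f}-\mathbf f\|\le\mathcal E+2\|\Pi\mathbf e\|$.

There are at most $(T^3+1)^{2K}$ possible projections, each of real rank at most $4KN$. By Gaussian concentration and a union bound, $\|\Pi\mathbf e\|\le C\sigma\sqrt{K(N+\log T)}$ with probability at least $1-1/T$. ∎

### B.6 Proof of Corollary 4.1

Suppose the common part $\mu=\min(\mu_a,\mu_b)$ is nonzero. It is 1-product at every window $a^{-i}$ and $b^{-i}$ with $i\ge1$.

Dilate $\mu$ by $2^n$ and apply Theorem 4.1, for each large $n$. The exceptional masses are summable. By the Borel–Cantelli lemma, $\mu$-almost every point satisfies the conclusion for all large $n$.

Since $\mu\ll\mu_a$, martingale convergence shows that, at $\mu$-almost every point, $\mu$ has the same dyadic local dimension $d\in(0,1)$ as $\mu_a$. Fix such a point, and pass to a subsequence along which $y_*/n\to z$.

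Taking $y=0$ in the theorem gives $d=z$. Taking $y=\lfloor n/2\rfloor$ gives $d/2=\max(z-1/2,0)$. Hence $d\in\{0,1\}$, a contradiction. ∎
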